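# How Random Must Grouping Be? Upper and Lower Bounds for Hierarchical Federated SGD with Oblivious Regrouping

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated SGD (HF-SGD), clients average their models within groups between global aggregations. Wang, Wang, Chen and Ji derived an improved convergence bound from uniformly random grouping. We ask how much randomness such a bound needs. Equal-sized groups may change in each of $R$ global rounds, following a schedule that ignores the data and has entropy at most $B$ bits. We determine the best worst-case average squared gradient norm as a function of $B$, up to a constant factor, or a logarithmic factor in a boundary range.

The result is for smooth non-convex objectives in arbitrary dimension, exact gradients, a constant learning rate at most $1/(GL)$, and squared divergence at most $L\Delta$. Here $G$ is the global period, $L$ the smoothness constant and $\Delta$ the initial gap. For large groups, frequent local averaging and unit problem constants, the rate is $R^{-6/7}$ up to $B=R^{3/7}$, then $R^{-3/4}B^{-1/4}$, and $R^{-1}$ from $B=R$ on. In this regime every deterministic schedule is polynomially slower than random regrouping, while one random bit per round suffices.

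## 1 Introduction

Hierarchical federated learning places local hubs between the clients and the server. Each hub averages its group every $I$ iterations, and the server averages all $n$ clients every $G$ iterations. The benefit depends on how well each group represents the population.

Wang et al. [1] proposed to obtain representative groups by chance. For a uniformly random partition into $N$ groups of size $K$, their Theorem 2 bounds the effect of heterogeneity by a constant times

$$
\gamma^2L^2\Big[\tfrac{N-1}{n-1}G^2+\Big(1-\tfrac{N-1}{n-1}\Big)I^2\Big]\tilde\epsilon^2, \tag{1}
$$

where $\gamma$ is the learning rate and $\tilde\epsilon$ bounds the divergence between clients. The factor $\frac{N-1}{n-1}\approx 1/K$ is computed at a model that does not depend on the grouping. The direct way to secure this independence is to redraw the grouping at every global aggregation, using $\Theta(n\log N)$ random bits per round.

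The computation behind (1) uses only the frequency with which two clients share a group. A deterministic rotation through a block design can have the same frequencies. This suggests that randomness could be removed altogether. We show that it cannot, and we find its price. Our contributions are the following.

- We give a schedule that achieves (1) up to constants, plus a start-up term, with one random bit per $\Theta((\gamma GL)^{-4})$ rounds. It requires $\gamma GL$ to be below a small constant and allows stochastic gradients (Theorem 1).
- We prove a lower bound for every data-independent schedule of entropy at most $B$, including those that regroup in every round. It holds for $\gamma\le 1/(GL)$ with exact gradients (Theorem 2).
- For exact gradients and $\tilde\epsilon^2\le L\Delta$, the bounds match once $\gamma$ is tuned. The gap is at most a factor $O(\log^{1/3}(nG))$, and is constant outside a boundary range (Theorem 3).

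## 2 Related Work

The closest work is [1], which proves upper bounds for fixed and uniformly random grouping. Zhagypar et al. [2] adapt its argument to random association of devices with aerial hubs. Fang et al. [3] remove the dependence on heterogeneity by adding gradient corrections to the algorithm. We keep the updates of [1] and vary only the grouping.

Lower bounds for single-level local SGD on convex objectives were proved by Woodworth et al. [4], Glasgow et al. [5] and Patel et al. [6]. Eichner et al. [7] showed that block-cyclic sampling can slow SGD. Woodworth and Srebro [8] separated deterministic from randomized methods for convex finite sums. We know of no earlier bound for HF-SGD in terms of the entropy of its grouping schedule.

Several of our tools are borrowed. Turning drift into bias with a piecewise quadratic follows [4, 5]. Recording past randomness in spare coordinates is an idea from generalization lower bounds [9]. The upper bound uses interlacing families [10], the dyadic decomposition of Rademacher and Menshov, and the recycling of random bits along a walk [11].

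Section 3 defines the algorithm and Section 4 states the results. Section 5 draws consequences for the choice of schedule, and Section 6 concludes. Proofs are in the appendix.

## 3 HF-SGD with Regrouping

There are $n=NK$ clients, with $N,K\ge2$. They minimize $f=\frac1n\sum_jF_j$ from a common initial model $w^0$. A *grouping* is a partition into $N$ groups of size $K$. We assume $I\mid G$ and $G\ge2I$, and run $T=RG$ iterations.

Round $r\in\{0,\dots,R-1\}$ consists of iterations $rG,\dots,rG+G-1$ and uses a grouping $\mathsf S_r$. In each iteration, every client takes one stochastic gradient step with learning rate $\gamma$. Models are averaged within the groups of $\mathsf S_r$ after every $I$ iterations, and globally at the end of the round.

A *schedule* is a random sequence $\mathsf S=(\mathsf S_0,\dots,\mathsf S_{R-1})$. It is *oblivious* if it is independent of the data samples and its law does not depend on the objectives. The law may depend on all numerical parameters. A schedule generated from $B$ random bits has Shannon entropy $H(\mathsf S)\le B$.

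Write $w_j^t$ for the client models and $\bar w^t$ for their mean. We use the criterion of [1],

$$
\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2 .
$$

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.**

- **a) Lipschitz gradient.** Every $\nabla F_j$ is $L$-Lipschitz.
- **b) Bounded variance.** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples across clients and iterations.
- **c) Bounded divergence.** $\frac1n\sum_j\|\nabla F_j(w)-\nabla f(w)\|^2\le\tilde\epsilon^2$ for all $w$.
- **d) Bounded gap.** $f(w^0)-\inf f\le\Delta$.

The dimension is finite but unrestricted. We write $c,C$ for positive absolute constants, whose values may change between occurrences, and set

$$
\tau=\gamma GL,\qquad D=\frac{L\Delta}{R},\qquad \rho=\frac1K+\frac{(I-1)^2}{G^2}.
$$

### 4.2 HF-SGD with Few Random Bits

For a grouping, let $W$ be the $n\times n$ matrix that averages within groups. Let $\Pi=W-\mathbf 1\mathbf 1^\top/n$, which is an orthogonal projection.

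**Lemma 1.** For every integer $1\le M\le K$ there are $M$ groupings whose projections have a sum of operator norm at most $4$.

Let $m$ be a power of two and let $J\ge0$ be an integer with $m2^J\le K$. The *shift schedule* with parameters $(m,J)$ is defined as follows.

1. Split $m2^J$ groupings from Lemma 1 into $2^J$ lists of length $m$, indexed by $J$-bit words.
2. Cut the rounds into windows $k=0,1,\dots$ of $m$ rounds each.
3. At the start of window $k$, draw a fair bit $\xi_k$ and play the list $(\xi_{k-J+1},\dots,\xi_k)$. Here $\xi_i=0$ for $i<0$.

This schedule uses $\lceil R/m\rceil$ bits. For $J=0$ it is a deterministic cycle and uses none.

**Theorem 1.** There is an absolute constant $c_0>0$ such that, under Assumption 1 and $m\tau^4\le c_0$, the shift schedule satisfies

$$
\mathcal E\le C\Big[\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\Big(\frac GK+I\Big)\sigma^2+\gamma^2L^2\Big((I-1)^2+\frac{G^2}{m2^J}+\frac{G^2}{R}\Big)\tilde\epsilon^2\Big]. \tag{2}
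$$

**Remark.** With $m2^J>K/2$, this is the random-grouping bound of [1] up to constants and the start-up term $G^2/R$. That term is dominated by $\Delta/(\gamma T)$ when $\tilde\epsilon^2\le L\Delta$. With $J=0$, the condition on $m$ leaves a term of order $\tau^6\tilde\epsilon^2$ however large the groups are.

### 4.3 Lower Bound for Every Oblivious Schedule

**Theorem 2.** Let $\sigma=0$ and $\tau\le1$, and fix an oblivious schedule with $H(\mathsf S)\le B$. Each of the following holds on some instance satisfying Assumption 1.

- **a)** $\mathcal E\ge c\min\{L\Delta,\,D/\tau\}$.
- **b)** $\mathcal E\ge c\,\tau^2\rho\,\tilde\epsilon^2$, provided $\tau R\ge C$.
- **c)** $\mathcal E\ge c\,\tau\sqrt m\,D$, for any given integer $m$ with

$$
C\max\{\tau^{-4},\log^{4/3}(nG)\}\le m\le c\min\Big\{\frac{R}{B+1},\Big(\frac{\tau\tilde\epsilon^2}{D}\Big)^{2/3}\Big\}. \tag{3}
$$

Parts (a) and (b) are of a standard kind. They show that no amount of randomness improves the optimization term or the order of (1), apart from replacing $I$ by $I-1$.

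Part (c) is the main step. The instance depends on $\gamma$ and on the law of the schedule, but not on its realization. The iterates record the groupings seen so far and move to a region where the client gradients are aligned with the most likely future groupings.

**Remark.** The following heuristic explains the fourth power in both theorems. At gradient norm $b$, the model moves far enough in $m$ rounds to change client gradients by $m\tau b$. Spread over $m$ predictable, nearly orthogonal groupings, this gives each a divergence of $\sqrt m\,\tau b$. Drift turns it into a gradient error $\sqrt m\,\tau^2b$, which exceeds $b$ once $m\tau^4>1$.

### 4.4 The Optimal Trade-off

Let $\mathcal E^*(B)$ be the infimum, over $\gamma\le1/(GL)$ and oblivious schedules with $H(\mathsf S)\le B$, of the supremum of $\mathcal E$ over instances satisfying Assumption 1 with $\sigma=0$.

**Theorem 3.** Suppose $0<\tilde\epsilon^2\le L\Delta$. With $R/0=\infty$, define

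$$
\mu=\min\Big\{\frac RB,\Big(\frac{\tilde\epsilon^2}{D}\Big)^{4/7}\Big\},\qquad
\Phi=D+(D\tilde\epsilon)^{2/3}\rho^{1/3}+D\mu^{1/4}.
$$

Then

$$
c\,\Phi/\log^{1/3}(nG)\le\mathcal E^*(B)\le C\,\Phi .
$$

The logarithm can be dropped if $\mu\ge C\log^{4/3}(nG)$ or $\mu\le1$.

The first two terms of $\Phi$ correspond to the bound of [1] with a tuned learning rate. The third is the cost of limited randomness. Substitution gives the following.

**Corollary 1.** Let $L\Delta=\tilde\epsilon^2=1$ and $\rho\le1/R$, for example $K\ge R$ and $I=1$. Up to the factors in Theorem 3, the optimal error is:

| Entropy | $\mathcal E^*(B)$ |
|---|---|
| $0\le B\le R^{3/7}$ | $R^{-6/7}$ |
| $R^{3/7}\le B\le R$ | $R^{-3/4}B^{-1/4}$ |
| $B\ge R$ | $R^{-1}$ |

## 5 Application to Reducing Randomness

Take $\sigma=0$, $L\Delta=\tilde\epsilon^2=1$, and $nG$ polynomial in $R$. With unlimited randomness the optimal rate is $R^{-1}+R^{-2/3}\rho^{1/3}$. Theorem 3 gives the number of bits needed to attain it.

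**Small groups or infrequent local averaging.** If $\rho\ge R^{-4/7}$, a deterministic cycle attains this rate. For a fixed group size, this case applies once $R$ is large.

**Large groups and frequent local averaging.** If $\rho\le R^{-4/7-\delta}$ for a fixed $\delta>0$, then $R\min\{1,(R\rho)^{-4/3}\}$ bits suffice. Up to logarithmic factors, that many are necessary. The requirement therefore jumps from zero to more than $R^{3/7}$ bits near $\rho=R^{-4/7}$.

The lower bound covers pseudorandom generators with short seeds. The hard objective need not be efficiently computable, however, so this is an information-theoretic statement.

## 6 Conclusion

For oblivious regrouping at global aggregations, exact gradients, $\tilde\epsilon^2\le L\Delta$ and constant learning rates up to $1/(GL)$, we have found how the worst-case rate of HF-SGD depends on entropy, up to the factors in Theorem 3. We have not treated schedules that inspect the iterates, varying learning rates, bounded dimension, or lower bounds for the noise terms.

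## References

[1] J. Wang, S. Wang, R.-R. Chen, M. Ji. Local averaging helps: Hierarchical federated learning and convergence analysis. arXiv:2010.12998. Later version: Demystifying why local aggregation helps, AAAI, 2022.

[2] R. Zhagypar, N. Kouzayha, H. ElSawy, H. Dahrouj, T. Y. Al-Naffouri. UAV-assisted unbiased hierarchical federated learning: Performance and convergence analysis. arXiv:2407.07739.

[3] W. Fang et al. Hierarchical federated learning with multi-timescale gradient correction. arXiv:2409.18448.

[4] B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.

[5] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.

[6] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

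[7] H. Eichner, T. Koren, H. B. McMahan, N. Srebro, K. Talwar. Semi-cyclic stochastic gradient descent. ICML, 2019.

[8] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[9] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.

[10] A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. arXiv:1505.08010.

[11] R. Impagliazzo, D. Zuckerman. How to recycle random bits. FOCS, 1989.

# Appendix

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Fix one averaging matrix $W$. Its characteristic polynomial is $(x-1)p(x)$, where $p(x)=(x-1)^{N-1}x^{n-N}$. Let $O_1,\dots,O_M$ be independent uniform permutation matrices, and let $W_\Sigma=\sum_iO_iWO_i^\top$.

For a real-rooted polynomial $g$, let $\kappa_g(v)$ be the largest solution of $g'(x)=v\deg(g)\,g(x)$, where $v>0$. It exceeds every root of $g$. We use three results of [10], in which $\boxplus$ is finite free additive convolution, an operation that preserves real-rootedness.

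- The expected characteristic polynomial of $W_\Sigma$ is $(x-M)\,p^{\boxplus M}(x)$ (Theorem 4.1, iterated).
- With positive probability, the second largest eigenvalue of $W_\Sigma$ is at most the second largest root of that polynomial (Theorem 3.4 and Lemma 3.5).
- For real-rooted $g,h$ of equal degree, $\kappa_{g\boxplus h}(v)\le\kappa_g(v)+\kappa_h(v)-1/v$ (Theorem 2.7).

Put $\theta=\frac{N-1}{n-1}\le\frac1K$. For $x\ge2$,

$$
\frac{p'(x)}{(n-1)p(x)}=\frac1x+\frac{\theta}{x(x-1)}\le\frac{1+\theta}{x}.
$$

Hence $\kappa_p(1/2)\le2+2\theta$, and every root of $p^{\boxplus M}$ is at most $M(2+2\theta)-2(M-1)\le4$. The top eigenvector of $W_\Sigma$ is $\mathbf 1$. So some realization has norm at most $4$ on $\mathbf 1^\perp$, which is the claim. ∎

### A.2 Proof of Theorem 1

Replacing $F_j$ by $F_j/L$ and $\gamma$ by $\gamma L$, assume $L=1$. For a stack $v=(v_1,\dots,v_n)$, write $|v|^2=\frac1n\sum_j\|v_j\|^2$. Matrices act on the client index, and $\Pi_r$ is the projection of $\mathsf S_r$. Define

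$$
u_r=\big(\nabla F_j(\bar w^{rG})-\nabla f(\bar w^{rG})\big)_j .
$$

Then $|u_r|\le\tilde\epsilon$. Since centering does not increase the norm, $|u_r-u_{r'}|\le\|\bar w^{rG}-\bar w^{r'G}\|$.

Let $e_t=\frac1n\sum_j\|w_j^t-\bar w^t\|^2$, $\bar g^t=\frac1n\sum_j\nabla F_j(w_j^t)$ and $\varsigma^2=\sigma^2/(nG)$. Set

$$
\mathcal A=\frac1T\sum_t\mathbb Ee_t,\qquad
\mathcal V=\frac1T\sum_t\mathbb E\|\bar g^t\|^2,\qquad
\mathcal U=\frac1R\sum_r\mathbb E|\Pi_ru_r|^2 .
$$

All of these are finite. Since $\|\bar g^t-\nabla f(\bar w^t)\|^2\le e_t$, we have $\mathcal V\le2\mathcal E+2\mathcal A$.

#### A.2.1 Descent and Movement

Averaging does not change $\bar w^t$. By smoothness and $\gamma\le1$,

$$
\mathbb Ef(\bar w^{t+1})\le\mathbb Ef(\bar w^t)-\frac\gamma2\mathbb E\|\nabla f(\bar w^t)\|^2+\frac\gamma2\mathbb Ee_t+\frac{\gamma^2\sigma^2}{2n}.
$$

Summing gives

$$
\mathcal E\le\frac{2\Delta}{\gamma T}+\frac{\gamma\sigma^2}{n}+\mathcal A. \tag{A.1}
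$$

Consider disjoint deterministic intervals $[t,t')\subseteq[0,T)$, each of length at most $kG$. Apply Cauchy–Schwarz to the gradients and martingale orthogonality to the noise. This gives

$$
\sum_{[t,t')}\mathbb E\|\bar w^{t'}-\bar w^t\|^2\le2R\tau^2(k\mathcal V+\varsigma^2). \tag{A.2}
$$

#### A.2.2 Bounding the Parameter Error $\mathcal A$

Let $t=rG+k$ with $0\le k<G$, and put $k'=I\lfloor k/I\rfloor$. Let $\hat g^s$ be the stack of stochastic gradients at iteration $s$. Then

$$
(w_j^t-\bar w^t)_j=-\gamma\sum_{i<k'}\Pi_r\hat g^{rG+i}-\gamma\sum_{k'\le i<k}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}n\Big)\hat g^{rG+i}.
$$

The second sum has at most $I-1$ terms. Split $\hat g^s$ into four parts:

- the common vector $\nabla f(\bar w^{rG})$, which both projections remove;
- the stack $u_r$;
- the stack of differences $\nabla F_j(w_j^s)-\nabla F_j(\bar w^{rG})$, whose squared norm is at most $e_s+\|\bar w^s-\bar w^{rG}\|^2$;
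- the noise, whose projection by $\Pi_r$ has second moment at most $\sigma^2/K$.

Given the schedule, the noise terms are martingale differences. Average over $t$, and apply (A.2) to the intervals $[rG,rG+k)$ for each fixed $k$. We obtain

$$
\mathcal A\le C\Big[\tau^2\mathcal U+\gamma^2(I-1)^2\tilde\epsilon^2+\gamma^2\Big(\frac GK+I\Big)\sigma^2+\tau^2\mathcal A+\tau^4(\mathcal V+\varsigma^2)\Big]. \tag{A.3}
$$

#### A.2.3 Bounding the Realized Divergence $\mathcal U$

We show that

$$
\mathcal U\le C\Big[\Big(\frac1{m2^J}+\frac1R\Big)\tilde\epsilon^2+m\tau^2\mathcal V+\tau^2\varsigma^2\log^2(2m)\Big]. \tag{A.4}
$$

Let $v_k=u_{km}$, and let $v_k=v_0$ for $k<0$. For a round $r$ in window $k$, put $r_i=2^i\lfloor r/2^i\rfloor$. Then

$$
u_r=\sum_{i=0}^{\log_2m-1}(u_{r_i}-u_{r_{i+1}})+\sum_{i=0}^{J-1}(v_{k-i}-v_{k-i-1})+v_{k-J}.
$$

We bound each term in the seminorm $\big(\sum_r\mathbb E|\Pi_r\,\cdot\,|^2\big)^{1/2}$.

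*First sum.* Fix $i$. The nonzero increments belong to disjoint intervals of $2^i$ rounds. Rounds with the same $r_i$ lie in one window, so their projections have a sum of norm at most $4$. By (A.2), the squared seminorm is at most $8R\tau^2(2^i\mathcal V+\varsigma^2)$.

*Second sum.* The increment $v_{k-i}-v_{k-i-1}$ vanishes unless $k-i\ge1$. It is determined by the data samples and the bits preceding $\xi_{k-i}$. Given these, the list in window $k$ is uniform among $2^{i+1}$ distinct lists. The conditional mean of the sum of projections in that window therefore has norm at most $4\cdot2^{-i-1}$. By (A.2), the squared seminorm is at most $4\cdot2^{-i}R\tau^2(m\mathcal V+\varsigma^2)$.

*Last term.* In the same way, $v_{k-J}$ precedes $\min\{J,k+1\}$ fair bits of the index of the list. Its squared seminorm is at most

$$
4\tilde\epsilon^2\sum_{k<\lceil R/m\rceil}2^{-\min\{J,k+1\}}\le4\tilde\epsilon^2\Big(\frac{R}{m2^J}+2\Big).
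$$

The triangle inequality and two geometric sums give (A.4).

#### A.2.4 Completing the Proof

Insert (A.4) and $\mathcal V\le2\mathcal E+2\mathcal A$ into (A.3). Since $m\tau^4\le c_0\le1$, we have $\tau^3\log^2(2m)\le C$. Hence $\tau^4\varsigma^2\log^2(2m)\le C\gamma\sigma^2/n$.

The resulting coefficients of $\mathcal A$ and $\mathcal E$ on the right are at most $C(\tau^2+m\tau^4)$. For small $c_0$, it follows that $\mathcal A$ is at most $\mathcal E/2$ plus a constant times the last three terms of (2). Now (A.1) gives (2). ∎

## B Proofs for the Lower Bound

### B.1 Normalization and a Drift Detector

It suffices to set $L=1$, assume $\tau=\gamma G\le\tau_1$ for a small absolute constant $\tau_1$, and construct instances with smoothness $C_1$, gap $C_1\Delta$ and divergence $C_1\tilde\epsilon$. Here $C_1\ge1$ is absolute.

Indeed, for general parameters put $\lambda=L/\max\{C_1,1/\tau_1\}$. Build the normalized instance for $\gamma\lambda$, $\Delta/(C_1\lambda)$ and $\tilde\epsilon/(C_1\lambda)$, and multiply it by $\lambda$. The iterates are unchanged, Assumption 1 holds, and the bounds and conditions of Theorem 2 change only by absolute factors.

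All instances start at $w^0=0$. For a vector $y$ and a scalar $z$, let $\mathrm{pr}$ be the projection onto the cone $\{\|y\|\le z\}$. Define

$$
Q(y,z)=\tfrac12\|(y,z)\|^2+\tfrac12\|\mathrm{pr}(y,z)\|^2 .
$$

Its gradient is $(y,z)+\mathrm{pr}(y,z)$, which is $2$-Lipschitz. The projection equals $(y,z)$ if $\|y\|\le z$, equals $0$ if $\|y\|\le-z$, and equals $\frac{\|y\|+z}2(y/\|y\|,1)$ otherwise. Therefore

$$
\|\nabla Q\|\ge\|(y,z)\|,\qquad\|\nabla_yQ\|\le2\|y\|,\qquad\partial_zQ\ge\tfrac32z+\tfrac12\|y\|. \tag{B.1}
$$

Write $Y^t=\frac1n\sum_j\|y_j^t\|$, and let $\Sigma_r$ be the sum of $Y^t$ over round $r$.

**Lemma 2.** Suppose $F_j=Q(y,z)+\tilde F_j$, where no $\tilde F_j$ depends on $z$ and $\sum_j\tilde F_j$ does not depend on $y$. If $\gamma\le1/2$ and $\gamma T\ge2$, then

$$
\mathcal E\ge\Big(\frac1{4T}\,\mathbb E\sum_{t+1\le T/2}Y^t\Big)^2 .
$$

*Proof.* By (B.1),

$$
-\bar z^{t+1}\ge(1-\tfrac32\gamma)(-\bar z^t)+\tfrac\gamma2Y^t .
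$$

Unrolling and summing gives

$$
\sum_{t<T}(-\bar z^t)\ge\frac13\sum_{s<T}\big(1-(1-\tfrac32\gamma)^{T-1-s}\big)Y^s\ge\frac14\sum_{s+1\le T/2}Y^s,
$$

where we used $e^{-3/2}<1/4$. Also $\|\nabla f(\bar w^t)\|\ge|\bar z^t|$ by (B.1). Jensen's inequality finishes the proof. ∎

### B.2 Proof of Theorem 2(a) and (b)

**Part (a).** Let $b^2=\min\{\Delta,\Delta/(\gamma T)\}$. Give every client the function $X:\mathbb R\to\mathbb R$ defined by

$$
X(0)=0,\qquad X'(x)=-\min\{b,(\gamma Tb+b-x)_+\}. \tag{B.2}
$$

It is $1$-smooth and bounded below by $-\frac32\Delta$. The iterates are $x^t=\gamma bt$, so $\mathcal E=b^2$.

**Part (b).** Take $y\in\mathbb R^n$ and $F_j=Q(y,z)+\tilde\epsilon\langle\mathbf e_j-\mathbf 1/n,y\rangle$. Consider step $k$ of round $r$, put $k'=I\lfloor k/I\rfloor$, and let $V$ be the group of client $j$. The linear terms contribute to $y_j$ the displacement

$$
-\gamma\tilde\epsilon\Big[k\Big(\frac{\mathbf 1_V}K-\frac{\mathbf 1}n\Big)+(k-k')\Big(\mathbf e_j-\frac{\mathbf 1_V}K\Big)\Big].
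$$

These displacements sum to zero over $j$. The two vectors in parentheses are orthogonal, with squared norms at least $1/(2K)$ and $1/2$. By (B.1), the contribution of $Q$ has mean norm at most $2\gamma\Sigma_r$. Centering over the clients gives

$$
2Y^{rG+k}+4\gamma\Sigma_r\ge\frac{\gamma\tilde\epsilon}2\Big(\frac k{\sqrt K}+k-k'\Big).
$$

Summing over $k<G$ yields $(2+4\tau)\Sigma_r\ge G\tau\tilde\epsilon\sqrt\rho/8$ for every grouping. Apply Lemma 2. ∎

### B.3 Proof of Theorem 2(c)

#### B.3.1 Parameters and Predictions

By (3), we may assume that $m\ge\tau^{-4}$, that $m\ge C\log^{4/3}(nG)$, and that $m\le R/(12(B+1))$ and $m\le(\tau\tilde\epsilon^2/D)^{2/3}$. In particular $\gamma T\ge2$. Set

$$
b=\sqrt{D/\tau},\qquad\ell=m\tau b,\qquad\eta=m^{3/4}b,\qquad a=\tau\eta/\sqrt m .
$$

Then

$$
b\le\ell/2,\qquad\eta\le\min\{\ell,\tilde\epsilon\},\qquad a\eta=b\ell,\qquad a^2=\tau\sqrt m\,D. \tag{B.3}
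$$

Starting from round $0$, form $q=\lfloor R/(12m)\rfloor$ consecutive *epochs* of $6m$ rounds. They lie in the first half of the run, and $q\ge\max\{B,R/(24m)\}$. In each epoch, the *launch time* is the first iteration after $2m$ complete rounds. The last $m$ rounds are the *test rounds*.

A *history* $\pi$ is a sequence of groupings that occurs with positive probability as the entire schedule before some launch time. For each $\pi$, predict the conditionally most likely sequence of groupings for that epoch's test rounds. Call an epoch *predicted* if the prediction is correct.

Let $H_k$ be the conditional entropy of the test groupings in epoch $k$, given its history. Each history contains all earlier test groupings, so the chain rule gives $\sum_kH_k\le B$. A distribution of entropy $h$ has an atom of mass at least $2^{-h}$. By Jensen's inequality,

$$
\mathbb E[\text{number of predicted epochs}]\ge\sum_k2^{-H_k}\ge q\,2^{-B/q}\ge q/2. \tag{B.4}
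$$

#### B.3.2 The Instance

The model has the following coordinates:

- a *clock* $x$;
- *tags* $\nu_r\in\mathbb R^n$, one vector for each round;
- *records* $\omega_{r,V}$, one for each round $r$ and each $K$-subset $V$ of clients;
- *launchers* $p_\pi$, one for each history;
- *probes* $y^{\pi,s}\in\mathbb R^N$ for $1\le s\le m$, which together form $y$;
- the coordinate $z$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Fix a smooth $\alpha:\mathbb R\to[0,1]$ that equals $1$ on $[2,4]$ and $0$ outside $(1,5)$.

**Clock.** Use $X(x)$ from (B.2), with the present value of $b$.

**Switches.** Choose a set of *control* coordinates $\theta$ and a finite set $\Theta$ of their values, at mutual distance at least $\delta$. To each $\theta_0\in\Theta$ assign a *target* coordinate $w[\theta_0]$ outside the controls. Define

$$
\Gamma(w)=-\delta^2\sum_{\theta_0\in\Theta}\beta\big(16\|\theta-\theta_0\|^2/\delta^2\big)\sin\big(w[\theta_0]/\delta\big).
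$$

The summands have disjoint supports, so $|\Gamma|\le\delta^2$, $\|\nabla\Gamma\|\le C\delta$ and $\|\nabla^2\Gamma\|\le C$. If $\theta=\theta_0$ and the target is zero, a gradient step on $\Gamma$ adds $\gamma\delta$ to the target and changes nothing else. If $\theta$ is at distance at least $\delta$ from $\Theta$, it changes nothing.

We use three kinds of switch, with scales $\delta_1=\gamma b$, $\delta_2=\gamma\delta_1/n$ and $\delta_3=\gamma\delta_2/n$.

1. $\Gamma_{1,j}$ has control $x$. For each round $r$, the value $x=\gamma b\,rG$ has target $\nu_{r,j}$.
2. $\Gamma_2$ has controls $(x,\nu)$. For each $(r,V)$, the target $\omega_{r,V}$ belongs to the following value: $x=\gamma b(rG+I)$, earlier tags equal $\gamma\delta_1\mathbf 1/n$, the tag $\nu_r$ equals $\gamma\delta_1\mathbf 1_V/K$, and later tags are zero.
3. $\Gamma_3$ has controls $(x,\omega)$. For each history $\pi$ of length $r$, the target $p_\pi$ belongs to the following value: $x=\gamma b\,rG$, the record $\omega_{r',V}$ equals $\gamma\delta_2/N$ if $r'<r$ and $V$ is a group of $\pi$ in round $r'$, and all other records are zero.

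Values at different times differ by at least $\gamma b$ in the clock. At equal times, the values of $\Gamma_2$ differ by at least $\gamma\delta_1/K$, and those of $\Gamma_3$ by at least $\gamma\delta_2/N$. So the required separations hold.

**Launcher potential.** Let $P$ be the even function with $P(0)=0$ and

$$
P'(s)=-\min\{s,\,b,\,(5\ell+b-s)_+\}\qquad(s\ge0).
$$

It is $1$-smooth, with $-6b\ell\le P\le0$ and $(P')^2\le2|P|$. Put $\Lambda(p)=\sum_\pi P(p_\pi)$, so that $\|\nabla\Lambda\|^2\le2|\Lambda|$.

Fix a smooth nondecreasing $\phi_0$ that is the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$. Let $\phi(s)=\Delta\phi_0(s/\Delta)$. Wherever $\phi''(\Lambda)\ne0$, we have $|\phi''(\Lambda)|\le C/\Delta$ and $\|\nabla\Lambda\|^2\le4\Delta$. Thus $\phi(\Lambda(p))$ is $C$-smooth and at least $-C\Delta$, whatever the number of launchers.

**Heterogeneous part.** Number the groups of each predicted grouping. Let $i(\pi,s,j)$ be the group of client $j$ predicted by $\pi$ for test round $s$. Put

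$$
u_j^{\pi,s}=m^{-1/2}\big(\mathbf e_{i(\pi,s,j)}-\mathbf 1/N\big).
$$

Its norm is $\sqrt{(1-1/N)/m}$, and $\sum_ju_j^{\pi,s}=0$. Let $U_j$ map a vector $A=(A_\pi)$ to the probe vector with blocks $A_\pi u_j^{\pi,s}$. Then $\|U_j\|\le1$ and $\sum_jU_j=0$. With $A(p)=(\alpha(p_\pi/\ell))_\pi$, define

$$
h_j(p,y)=\eta\,\beta\big(\|A(p)\|^2+\|y/\ell\|^2\big)\,\langle U_jA(p),y\rangle .
$$

The function $(A,v)\mapsto\beta(\|A\|^2+\|v\|^2)\langle U_jA,v\rangle$ has gradient and Hessian bounded by absolute constants. Its gradient in $A$ has norm at most $C\|v\|$. Since $A(p)$ acts coordinatewise, the chain rule gives the dimension-free bounds

$$
\|\nabla h_j\|\le C\eta,\qquad\|\nabla^2h_j\|\le C\eta/\ell\le C,\qquad\|\nabla_ph_j\|\le C\eta\|y\|/\ell. \tag{B.5}
$$

Moreover, $\partial_{p_\pi}h_j=0$ unless $\ell<p_\pi<5\ell$.

**The objectives.** Set

$$
F_j=Q(y,z)+X(x)+\phi(\Lambda(p))+h_j(p,y)+\Gamma_{1,j}+\Gamma_2+\Gamma_3 .
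$$

Each $F_j$ is $C$-smooth. Only $h_j$ and $\Gamma_{1,j}$ depend on the client, so $\|\nabla F_j-\nabla f\|\le C(\eta+\delta_1)\le C\tilde\epsilon$. Since $\sum_jh_j=0$ and $b^2\le\Delta$, we have $f(0)=0$ and $\inf f\ge-C\Delta$. The hypotheses of Lemma 2 also hold.

#### B.3.3 The Trajectory

We check the following by induction on time. Every client has $x^t=\gamma bt$. At iteration $rG$, client $j$ writes $\gamma\delta_1\mathbf e_j$ into $\nu_r$. At iteration $rG+I$, which is still in round $r$, local averaging has turned this into $\gamma\delta_1\mathbf 1_V/K$ for its group $V$. The client then writes $\gamma\delta_2$ into $\omega_{r,V}$. Global averaging gives the tag and record values listed above.

Consequently, at each launch time, $\Gamma_3$ sets the launcher of the actual history to $\gamma\delta_3=\gamma^4b/n^2$ at all clients. The switches have no other effect.

A launcher that has not been launched stays at zero. So at most $q$ launchers are ever nonzero, and $\Lambda\ge-6qb\ell\ge-\Delta/2$. Hence $\phi'(\Lambda)=1$ throughout the run.

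Until a launcher first exceeds $\ell$, it has the same value at all clients and follows $s\mapsto s-\gamma P'(s)$. Below $b$, this multiplies it by $1+\gamma$. The number of iterations from launch until it reaches $b$ is therefore at most

$$
C\gamma^{-1}\log(n^2/\gamma^4)\le C\gamma^{-1}\log(nGm)\le\gamma^{-1}m^{3/4}\le mG. \tag{B.6}
$$

Here we used $\tau\ge m^{-1/4}$ and $m\ge C\log^{4/3}(nG)$ with a large enough constant.

Once a launcher has reached $b$, it stays at least $b$ at all clients. Indeed, $P$ never decreases it. The function $h_j$ acts on it only above $\ell$, and moves it by at most $C\gamma\eta\le\ell/2$ when $\tau_1$ is small. Averaging preserves the bound.

#### B.3.4 Drift in a Predicted Epoch

**Lemma 3.** In every predicted epoch, $\sum_{t\in\mathrm{epoch}}Y^t\ge c\,mGa$.

*Proof.* Let $\pi$ be the epoch's history. We may assume $\sum_{t\in\mathrm{epoch}}Y^t\le c_1mGa$ for a small absolute constant $c_1$ chosen below, since otherwise we are done.

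Let $\hat p^t$ start at the common launcher vector at the beginning of the epoch. Let it follow the same updates, including the launch, with $h_j$ omitted. On $[b,5\ell]$, a launcher then advances by $\gamma b$ per iteration, that is, by $\ell$ per $m$ rounds.

Launchers from earlier epochs start at $b$ or above. They are therefore at least $5\ell$ during the test rounds. The test rounds lie between $3mG$ and $4mG$ iterations after the launch, so (B.6) gives $\hat p_\pi^t\in[2\ell,4\ell]$ there. All other launchers are zero. Thus

$$
A(\hat p^t)=\mathbf e_\pi\quad\text{during the test rounds.} \tag{B.7}
$$

In each launcher coordinate, either every client agrees with $\hat p^t$, or all the values lie in $[b,\infty)$. On that interval $s\mapsto s-\gamma P'(s)$ is nonexpansive. Averaging does not increase the mean distance to $\hat p^t$. By (B.5) and (B.3), throughout the epoch,

$$
\frac1n\sum_j\frac{\|p_j^t-\hat p^t\|}{\ell}\le\frac{C\gamma\eta}{\ell^2}\,c_1mGa=Cc_1. \tag{B.8}
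$$

Now fix test round $s$, and let $r$ be its index in the run. With $\Omega=\|A(p)\|^2+\|y/\ell\|^2$,

$$
\nabla_{y^{\pi,s}}h_j=\eta\,\beta(\Omega)A_\pi(p)\,u_j^{\pi,s}+2\eta\,\beta'(\Omega)\,\langle U_jA(p),y/\ell\rangle\,y^{\pi,s}/\ell .
$$

The second term has norm at most $C\|y\|$. The scalar $\beta(\Omega)A_\pi(p)$ is $C/\ell$-Lipschitz in $(p,y)$, and by (B.7) it equals $1$ at $(\hat p^t,0)$. Together with (B.1), this gives

$$
\big\|\nabla_{y^{\pi,s}}F_j(w_j^t)-\eta u_j^{\pi,s}\big\|\le\frac{C\eta}{\sqrt m}\,\frac{\|p_j^t-\hat p^t\|}{\ell}+C\|y_j^t\|. \tag{B.9}
$$

Let $\hat u_j$ be the unit vector along $u_j^{\pi,s}$, and define

$$
Z^t=-\frac1n\sum_j\big\langle\hat u_j,(y_j^t)^{\pi,s}\big\rangle\le Y^t .
$$

Since $\sum_j\hat u_j=0$, we have $Z^{rG}=0$. Because the prediction is correct, $\hat u_j$ is constant on each group of $\mathsf S_r$. Local averaging therefore does not change $Z^t$.

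We have $\|u_j^{\pi,s}\|\ge1/\sqrt{2m}$. For small $c_1$, (B.8) and (B.9) give

$$
Z^{t+1}\ge Z^t+\frac{\gamma\eta}{2\sqrt m}-C\gamma Y^t\qquad(rG\le t\le rG+G-2).
$$

Hence $Y^{rG+k}\ge\frac{ak}{2G}-C\gamma\Sigma_r$ for $0\le k<G$. Summing over $k$ gives

$$
(1+C\tau)\Sigma_r\ge\frac{a(G-1)}4\ge\frac{aG}8 .
$$

Summing over the $m$ test rounds proves the lemma. ∎

#### B.3.5 Completing the Proof

By Lemma 3, (B.4) and $q\ge R/(24m)$,

$$
\mathbb E\sum_{t+1\le T/2}Y^t\ge\frac q2\,c\,mGa\ge\frac{c}{48}\,Ta .
$$

Lemma 2 and (B.3) now show that $\mathcal E$ is at least a constant times $a^2=\tau\sqrt m\,D$. ∎

## C Proof of Theorem 3

The hypothesis $\tilde\epsilon^2\le L\Delta$ gives $\tilde\epsilon^2/R\le D$ and $\mu\le R^{4/7}\le R$.

### C.1 Upper Bound

For a small absolute constant $c$, choose

$$
\tau=c\min\big\{1,\ (D/(\rho\tilde\epsilon^2))^{1/3},\ \mu^{-1/4}\big\}.
$$

Then $D/\tau+\tau^2\rho\tilde\epsilon^2+\tau^2\tilde\epsilon^2/R\le C\Phi$.

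Let $M$ be the largest power of two at most $K$, and let $m_0$ be the smallest power of two at least $\max\{1,2\mu\}$. Then $m_0\tau^4\le4c^4\le c_0$. By Theorem 1, it remains to choose $m\le m_0$ and $J$, within the bit budget, so that $\tau^2\tilde\epsilon^2/(m2^J)\le C\Phi$.

- If $m_0\ge M$, take $(m,J)=(M,0)$. This uses no bits, and $1/m\le2\rho$.
- If $m_0<M$ and $\mu=(\tilde\epsilon^2/D)^{4/7}$, take $(m,J)=(m_0,0)$. This uses no bits, and $\tau^2\tilde\epsilon^2/m\le\mu^{-3/2}\tilde\epsilon^2=D\mu^{1/4}$.
- Otherwise $m_0<M$ and $\mu=R/B<R$, so $B>1$. Take $m=m_0$ and $2^J=M/m_0$. This uses at most $\lceil B/2\rceil\le B$ bits, and $1/(m2^J)\le2\rho$.

### C.2 Lower Bound

Fix $\tau\le1$ and an oblivious schedule with $H(\mathsf S)\le B$. Let $\mathcal W$ be the supremum of $\mathcal E$ over instances. We bound $\mathcal W$ below by each term of $\Phi$.

*First term.* Theorem 2(a) gives $\mathcal W\ge cD$.

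*Second term.* If $\tau R\ge C$, parts (a) and (b) give

$$
\mathcal W\ge c\,(D/\tau+\tau^2\rho\tilde\epsilon^2)\ge c\,(D\tilde\epsilon)^{2/3}\rho^{1/3}.
$$

If $\tau R<C$, part (a) gives $\mathcal W\ge cL\Delta$. This suffices because $D\le L\Delta$, $\tilde\epsilon^2\le L\Delta$ and $\rho\le2$.

*Third term.* Suppose $\mu\ge C_2\log^{4/3}(nG)$, and let $C_2$ and $C_3$ be large absolute constants.

If $\tau<C_3\mu^{-1/4}$, part (a) gives $\mathcal W\ge cD\mu^{1/4}$, since $L\Delta=RD\ge D\mu^{1/4}$.

If $\tau\ge C_3\mu^{-1/4}$, then $(\tau\tilde\epsilon^2/D)^{2/3}\ge\mu$. Also $R/(B+1)\ge\mu/2$. So $m=\lfloor c\mu/2\rfloor$, with $c$ the constant in (3), satisfies the upper condition in (3). It satisfies the lower condition when $C_2$ and $C_3$ are large. Part (c) gives

$$
\mathcal W\ge c\,\tau\sqrt\mu\,D\ge c\,D\mu^{1/4}.
$$

Thus $\mathcal W\ge c\Phi$ whenever $\mu\ge C_2\log^{4/3}(nG)$. For smaller $\mu$, the third term of $\Phi$ is at most $CD\log^{1/3}(nG)$, and it is at most $D$ if $\mu\le1$. The bounds for the first two terms then give the remaining claims. ∎
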